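# Beyond Solvable Loops: Complete Polynomial Summaries with Hyperbolic Strata

Claude

*Autonomous unpublished manuscript*

**Abstract.** The most precise polynomial summary of a loop is the ideal of all polynomial equations that relate its initial state to its state after any number of iterations. Cyphert and Kincaid compute this ideal for solvable loops, which have no non-linear feedback, and approximate it for other loops. This paper computes it exactly for a class that admits non-linear feedback among any number of variables. The loop must be single-path and unguarded, with a non-zero Jacobian determinant. Its variables must split into strata, each of which is a single variable, a solvable block, or a *cohomologically hyperbolic* block. The last stratum may instead be any affine block with polynomial coefficients. Generic non-linear updates and Hénon-type updates are hyperbolic. The main ingredient is a computable degree bound for solutions of linear recurrences whose coefficients evolve under a hyperbolic map.

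## 1 Introduction

Complete methods for generating polynomial invariants have largely relied on closed forms. One solves the recurrences of a loop and then eliminates the iteration counter. This works for solvable loops and for some hypergeometric extensions [RK04, Kov08, KZ08, HJK18]. It fails for almost any non-linear feedback. For such loops, existing methods ask the user for a degree bound [ABK+23, BMP24].

Cyphert and Kincaid [CK24] give the problem a form suited to compositional analysis. A loop body is a *transition ideal* $T$, and its best summary is the Kleene closure $T^*=\bigcap_jT^j$. They compute $T^*$ when $T$ is (ultimately) solvable. Otherwise they replace $T$ by its best solvable abstraction among simulations of a given degree, and so discard the chaotic part of the loop. This leaves a question: can $T^*$ be computed exactly when the loop has a chaotic part?

The hardness result of Müllner, Moosbrugger and Kovács [MMK24] does not rule this out. They show that finding all invariants from a *fixed* initial state is Skolem-hard, whereas a summary concerns all initial states at once.

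We answer the question positively for a broad class. A loop is *stratified* if its variables split into blocks, called strata, each updated from itself and earlier strata. A stratum is *hyperbolic* if one of its dynamical degrees strictly exceeds all the others (Section 3.2).

**Theorem 1.1.** *There is an algorithm that computes $T_f^*$ for every stratified polynomial map $f$ over $\mathbb Q$ with non-zero Jacobian determinant in which each stratum is*

1. *a single variable, with an arbitrary polynomial update; or*
2. *solvable: linear in its own variables with a constant matrix, plus a polynomial in earlier variables; or*
3. *hyperbolic, with any number of variables; or*
4. *for the last stratum only, affine in its own variables with coefficients polynomial in earlier variables.*

Strata of the first three kinds may be interleaved freely. Counters may drive a chaotic block, which drives sums and products, which drive another chaotic block. A hyperbolic map on its own is known to have no conserved quantity [DN11]. The difficulty lies in the variables that observe it, and Section 2 shows that these can satisfy relations of arbitrarily high degree.

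The paper makes the following contributions.

1. We bound the degree of solutions of linear recurrences over a hyperbolic stratum of any dimension (Theorem 4.1).
2. We compute all rational and hypergeometric solutions of linear recurrences over towers of sum, product, finite and hyperbolic extensions (Theorem 5.2).
3. We use this solver to compute Kleene closures, which proves Theorem 1.1.

We do not settle the problem for arbitrary polynomial maps. We also give no complexity bound and no implementation.

Section 2 works through an example, and Section 3 gives background. Sections 4–6 present the three contributions in order. Section 7 discusses related work.

## 2 Overview

Fix a positive integer $k$, and consider this loop, in which the assignments are simultaneous:

```
while (*) {
  n    := n + 1;
  x, y := x*x - 2*y,  y*y - 2*x;
  w    := w * n;
  z    := z * (x*y - 1) * (n + k);
}
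```

No solvable abstraction yields an equation for this loop, whatever the degree of the simulation. Such an abstraction tracks only polynomials whose degree stays bounded under iteration. A term involving $w$ or $z$ gains new factors at each step, and the degree in $x,y$ of any other polynomial doubles. Only polynomials in $n$ remain, and there is no polynomial relation between $n$ and $n'$.

The loop nevertheless has a non-trivial summary. We find it by building, one stratum at a time, a field that contains the program variables and whose constants we know. Write $\sigma$ for one iteration.

* The counter $n$ has no closed form over the constants, so we adjoin it as a new element.
* The stratum $\{x,y\}$ is hyperbolic. Adjoining it creates no constant, and our degree bound lets us continue to solve linear recurrences.
* No power of the multiplier $n$ has the form $\sigma(u)/u$, so we adjoin $w$.
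* The square of the multiplier of $z$ does have that form, with
$$u=w^2\,(x^2y^2-4x^3-4y^3+18xy-27)\prod_{j<k}(n+j)^2 .$$
Hence $z=c\sqrt u$ for a new constant $c$.

The summary says that the constants are preserved: $T^*=\langle z'^2u-z^2u'\rangle$. Its degree grows with $k$, although the loop body has degree four.

## 3 Background

### 3.1 Transition Ideals and Strata

A loop body is a homomorphism $f:\mathbb Q[X]\to\mathbb Q[X]$. Its transition ideal and Kleene closure are
$$T_f=\langle x'-f(x):x\in X\rangle,\qquad T_f^*=\bigcap_{j\ge0}\langle x'-f^j(x):x\in X\rangle .$$
A **stratification** is a partition $X_1,\dots,X_s$ of $X$ with $f(X_i)\subseteq\mathbb Q[X_1,\dots,X_i]$. If the Jacobian determinant of $f$ is non-zero, then so is that of each stratum in its own variables, and $f$ extends to an endomorphism $\sigma$ of $\mathbb Q(X)$.

### 3.2 Dynamical Degrees

A **difference field** is a field $K$ of characteristic zero with an endomorphism $\sigma$, which need not be onto. Let $X$ be a set of $m$ variables. Extend $\sigma$ to $K(X)$ by sending $X$ to rational functions with non-zero Jacobian determinant.

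A non-zero vector $g$ over $K(X)$ defines a rational map from $\mathbb P^m$ to a projective space. Its **degree** is the largest degree of an entry after scaling to coprime polynomials. Write $[g]$ for the pullback of the hyperplane class to a resolution of this map. It is a nef class. We intersect such classes on a common resolution over $\overline K$.

Let $f_N$ be the self-map of $\mathbb P^m$ given by $\sigma^N(X)$. Put $H_N=[f_N]$ and $H=H_0$, and define
$$\delta_p(N)=H_N^p\cdot H^{m-p},\qquad \lambda_p=\lim_{N\to\infty}\delta_p(N)^{1/N}\qquad(0\le p\le m).$$
The integers $\delta_p(N)$ are the projective degrees of $f_N$, and are computable with Gröbner bases. The limits exist by (1) below.

**Definition 3.1.** The extension $K(X)/K$ is **hyperbolic** if $\lambda_p$ attains its maximum at exactly one index $p$. A stratum is hyperbolic if it defines a hyperbolic extension of the field of earlier variables.

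This is the relative form of cohomological hyperbolicity [Gue10]. It is preserved by enlarging $K$ and by replacing $\sigma$ with a power.

**Example 3.2.** The following strata are hyperbolic. Their coefficients may depend on earlier variables.

* An update of degree $d\ge2$ whose degree-$d$ parts have no common non-trivial zero over $\overline K$. Here $\lambda_p=d^p$. This covers generic updates of degree $d$, and every single variable whose update is non-linear in itself.
* A Hénon update $(x,y)\mapsto(y,q(y)+ax)$ with $a\ne0$ and $\deg q=d\ge2$. Here $(\lambda_0,\lambda_1,\lambda_2)=(1,d,1)$.

Write $A\le B$ if $B-A$ is pseudo-effective. Products of nef classes are monotone in this order. We also use the reverse Khovanskii–Teissier inequality [LX17, JL23]: nef classes $A,B,C$ on a projective $m$-fold satisfy
$$B^m\,(A^p\cdot C^{m-p})\le\binom mp\,(A^p\cdot B^{m-p})\,(B^p\cdot C^{m-p}).\tag{1}$$

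### 3.3 Linear Recurrences

The **constants** of $K$ are the elements fixed by $\sigma$. An element is **periodic** if some power of $\sigma$ fixes it. We use three standard facts:

* Periodic elements are algebraic over the constants.
* A constant that is algebraic over $K$ is algebraic over the constants of $K$.
* If the constant field $C$ is algebraically closed and $C'\supseteq C$, then $\operatorname{Frac}(K\otimes_CC')$ has constant field $C'$.

Put $a^{[i]}=a\,\sigma(a)\cdots\sigma^{i-1}(a)$. Write $a\sim b$ if $a/b=\sigma(u)/u$ for some $u\in K^*$. Call $a$ **torsion** if $a^k\sim1$ for some $k\ge1$.

A **system** over $K$ is an equation
$$P\,\sigma(y)=c\,Q\,y,$$
where $P,Q$ are given matrices with $r$ columns and $P$ has rank $r$. A **solution** is a non-zero $y\in K^r$ that satisfies it for some $c\in K^*$, the **cofactor** of $y$. Scaling $y$ moves $c$ within its $\sim$-class. Solutions with cofactor $1$ are the usual rational solutions. General solutions correspond to hypergeometric ones.

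**Lemma 3.3.** *If $\sum y_i=0$ is a minimal linear dependence among solutions, then all the $y_i$ have the same cofactor. In particular, there are at most $r$ classes of cofactors.*

*Proof.* We have $\sum\sigma(y_i)=0$. Also $P\sum c_i^{-1}\sigma(y_i)=Q\sum y_i=0$, so $\sum c_i^{-1}\sigma(y_i)=0$. Since $\sigma$ preserves ranks, these two dependences are proportional. ∎

### 3.4 Effective Algebra

Throughout, $C$ is an algebraically closed field of finite transcendence degree over $\mathbb Q$. For finitely generated fields over $C$ we use the standard algorithms for factorization, elimination and relative algebraic closure. We can also compute the multiplicative relations among finitely many non-zero elements. Valuations reduce this problem to number fields, where Masser's bound applies [Mas88].

A polynomial equation with coefficients in such a field, in unknowns ranging over $C$, splits into finitely many equations over $C$. We can therefore decide whether a constructible set has a $C$-point, and find one if it does.

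**Lemma 3.4.** *For a smooth irreducible affine variety $U$ over $C$, one can compute generators of $\mathcal O(U)^*/C^*$.*

*Proof.* Take a smooth projective compactification. The group in question is the lattice of principal divisors supported on the boundary. Enumerating units gives lower bounds on its rank, and these are eventually exact.

For upper bounds, restrict the boundary divisors to finitely many smooth curves, and specialize these curves to smooth curves over a number field. The relations in their Picard groups are computable by Masser's bound for abelian varieties [Mas88]. Some choice gives the exact rank, because:

* finitely many curves detect numerical equivalence;
* $\operatorname{Pic}^0$ restricts with finite kernel to a smooth complete-intersection curve; and
* by Néron's theorem, some specialization is injective on a given finitely generated group of points [Ser89, §11.1].

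Run both enumerations until they agree. We then have a sublattice of finite index. Test each of the finitely many cosets in its saturation by extracting a root in the function field. ∎

## 4 Degree Bounds for Hyperbolic Strata

A solution of very large degree would give an almost invariant nef class. Adding a large multiple of that class to $H$ gives a polarization in which the dominant degree grows too slowly. The following proof makes this quantitative.

**Theorem 4.1.** *Let $K(X)/K$ be hyperbolic and let $A\in GL_r(K(X))$. One can compute a bound on the degree of all solutions of $\sigma(y)=cAy$. Moreover, $K(X)$ has the same constants as $K$.*

*Proof.* For an index $p$ and positive integers $N,\theta$, put
$$\Delta=\max_{q\ne p}\delta_q(N),\qquad \rho=\binom mp\frac{2\delta_p(N)+(2+2\theta)^m\Delta}{\theta}.$$
Search for $p,N,\theta,k$ with
$$\delta_p(kN)>(1+\theta)^m\rho^k.\tag{2}$$

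*The search terminates.* Let $p$ be the dominant index, and let $\theta=\lceil\eta^N\rceil$ with $\eta>1$. As $N\to\infty$,
$$\rho^{1/N}\longrightarrow\max\Big(\lambda_p/\eta,\ \eta^{m-1}\max_{q\ne p}\lambda_q\Big).$$
For $\eta$ near $1$ this limit is less than $\lambda_p$. Fix $N$ with $\rho<\lambda_p^N$. Then (2) holds for large $k$.

*The bound.* For every solution $y$, the vector $\sigma^N(y)$ is proportional to $A_Ny$, where $A_N=\sigma^{N-1}(A)\cdots A$. Choose $\alpha\ge1$ such that $A_N$ and $A_N^{-1}$ are proportional to polynomial matrices of degree at most $\alpha$. We claim that $e=\deg y$ is less than $\alpha(1+\theta)^m$. Suppose not, and put
$$Z_j=[\sigma^j(y)]/e,\qquad L_j=H_j+\theta Z_j,\qquad Z=Z_0,\qquad L=L_0 .$$

For any vector $g$, the map $\sigma^j(g)$ is obtained by applying $\sigma^j$ to the coefficients of $g$ and then composing with $f_j$. Hence $Z_j\le H_j$. Also $Z\cdot H^{m-1}=1$, so
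$$\theta\le L^m\le(1+\theta)^m .$$
Multiplying a vector by a polynomial matrix of degree at most $\alpha$ increases its class by at most $\alpha H$. Thus $Z_N\le Z+\frac\alpha eH$ and $Z\le Z_N+\frac\alpha eH$. It follows that
$$L_N\le H_N+L,\qquad Z\le H_N+\tfrac\alpha eH.\tag{3}$$

The first inequality in (3) gives
$$L_N^p\cdot L^{m-p}\le\sum_{i\le p}\binom pi H_N^i\cdot L^{m-i}.$$
Since $L\le(1+\theta)H$, the terms with $i<p$ total at most $(2^m-1)(1+\theta)^m\Delta$.

In the term $i=p$, expand $L=H+\theta Z$. In each product containing $Z$, bound one factor $Z$ by (3) and the others by $H$. This gives
$$H_N^p\cdot L^{m-p}\le\delta_p(N)+(1+\theta)^m\Big(\Delta+\frac\alpha e\delta_p(N)\Big)\le2\delta_p(N)+(1+\theta)^m\Delta .$$
Adding these bounds and dividing by $L^m\ge\theta$, we obtain
$$\binom mp\frac{L_N^p\cdot L^{m-p}}{L^m}\le\rho .\tag{4}$$

Applying $\sigma^{jN}$ to coefficients preserves intersection numbers. Pulling back by $f_{jN}$ multiplies all of them by the same factor. So (4) also holds with $(L_{(j+1)N},L_{jN})$ in place of $(L_N,L)$. Now apply (1) to the classes $L_{(j+1)N}$, $L_{jN}$ and $L$:
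$$L_{(j+1)N}^p\cdot L^{m-p}\le\rho\,\big(L_{jN}^p\cdot L^{m-p}\big).$$
By induction, $\delta_p(kN)\le L_{kN}^p\cdot L^{m-p}\le(1+\theta)^m\rho^k$. This contradicts (2).

*Constants.* If $h$ is constant, then each vector $(1,h^j)$ is a solution for $A=I$. Their degrees are bounded, so $h\in K$. ∎

## 5 Linear Recurrences over Towers

**Definition 5.1.** A **tower** is a difference field $K$ with constant field $C$, together with a chain of difference fields from $C$ to $K$. Each step $F\subseteq F'$ of the chain is of one of four kinds:

* a *product*: $F'=F(t)$ with $t$ transcendental and $\sigma(t)=at$, where $a\in F^*$;
* a *sum*: $F'=F(t)$ with $t$ transcendental and $\sigma(t)=t+b$, where $b\in F$;
* *finite*: $[F':F]<\infty$ and $F'=F\cdot\sigma(F')$;
* *hyperbolic*.

Towers remain towers when $\sigma$ is replaced by a power, or when $C$ is replaced by a larger algebraically closed field.

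A product step adds no constant exactly when $a$ is not torsion. A sum step adds none exactly when $b\notin(\sigma-1)F$. These are Karr's criteria [Kar81]. Their proof, which compares coefficients in a reduced fraction, does not need $\sigma$ to be onto.

A **solution list** for a system is a finite set of pairs $(c_i,V_i)$. Each $V_i$ is a finite-dimensional $C$-space of vectors satisfying the system with cofactor $c_i$. Every solution must be a $K$-multiple of an element of some $V_i$. A finitely generated difference field with constant field $C$ is **effective** if solution lists can be computed for all systems over it.

**Theorem 5.2.** *Every tower is effective, uniformly in its description.*

The field $C$ is effective by linear algebra. After two general lemmas, we show that each kind of step preserves effectivity.

### 5.1 Reductions

**Lemma 5.3.** *To prove $K$ effective, it suffices to treat systems $\sigma(y)=cAy$ with $A$ invertible. If $K$ is effective, one can compute the $C$-space of all solutions with a prescribed cofactor.*

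*Proof.* Row operations turn any system into $\sigma(y)=cAy$ together with linear conditions $Ry=0$. The conditions can be imposed on each $V_i$ afterwards.

Suppose $\nu A=0$ for a non-zero row $\nu$. Choose a basis $w_j$ of the finite extension $K/\sigma(K)$, and write $\nu=\sum w_j\sigma(\nu_j)$. Then $\nu\sigma(y)=0$ forces $\nu_jy=0$ for all $j$. So $y$ lies in a known proper subspace, and we recurse on a system with fewer unknowns.

For the second claim, absorb the prescribed cofactor into $Q$. Add an unknown $y_0$ with $\sigma(y_0)=cy_0$. The vectors $y$ we want are those for which $(y,1)$ is a solution. The last coordinates of each $V_i$ span a $C$-space of dimension at most one. When this space is non-zero, divide $V_i$ by a generator of it. The resulting spaces, with $y_0$ dropped, span the answer. ∎

**Lemma 5.4.** *Let $K$ be effective and let $a_1,\dots,a_l\in K^*$. One can compute the lattice of all $n\in\mathbb Z^l$ with $\prod a_i^{n_i}\sim1$, together with witnesses.*

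*Proof.* If $\prod a_i^{n_i}=\sigma(h)/h$, then $\omega=dh/h\in\Omega_{K/C}$ satisfies
$$\sigma(\omega)=\omega+\sum n_i\frac{da_i}{a_i},\qquad\sigma(n_i)=n_i .$$
This is a system in $(\omega,n)$, because $\sigma$ maps a basis of $\Omega_{K/C}$ to a basis. Compute its space of solutions with cofactor $1$.

Choose a smooth affine model $U$ of $K$ on which all the resulting forms are regular. Then every possible $h$ is a unit on $U$. Let $u_j$ be the generators given by Lemma 3.4. The required lattice and witnesses can now be read off from the multiplicative relations among the $a_i$ and the $\sigma(u_j)/u_j$. ∎

In the rest of this section, $F$ is effective and $F\subseteq F'$ is a step of a tower. We solve $\sigma(y)=cAy$ with $A\in GL_r(F')$.

### 5.2 Hyperbolic Steps

Let $F'=F(X)$, and scale $y$ to a vector of coprime polynomials. Its degree is bounded by Theorem 4.1.

Let $q$ be the product of the denominators of $\sigma(X)$, $A$ and $A^{-1}$ with the numerator of the Jacobian determinant. Consider an irreducible polynomial $\pi\nmid q$. The map $f_1$ is étale at the generic point of $\{\pi=0\}$, so it does not send this hypersurface into a set of codimension two. Hence the minimum $\pi$-order of the entries of $\sigma(y)$ is zero. The same holds for $Ay$. Therefore $c$ has order zero at $\pi$.

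Thus $c=\gamma g$, where $\gamma\in F^*$ and $g$ is a product of integer powers of factors of $q$. Since $c=\sigma(y_j)/(Ay)_j$ for some $j$, these exponents are computably bounded.

For each of the finitely many $g$, clear denominators and compare coefficients in $X$. This gives an equation $P\sigma(w)=\gamma Qw$ over $F$ for the coefficient vector $w$ of $y$. The matrix $P$ has full column rank because $f_1$ is dominant. The solution lists of these systems together form the required list.

### 5.3 Sum and Product Steps

This case adapts [Sin91, ABPS21] to endomorphisms. Put $a=1$ for a sum step.

*Cofactors.* After rescaling $A$, we may assume that $B=A^{-1}$ has entries in $F[t]$. Scale $y$ to coprime polynomials. The entries of $\sigma(y)$ are then coprime too, so $B\sigma(y)=cy$ implies that $c$ is a polynomial dividing $\det B$. Write $c=\gamma g$, with $\gamma\in F^*$ and $g$ one of the finitely many monic divisors. Fix $g$ and absorb it into $A$. Then
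$$\sigma^i(y)=\gamma^{[i]}A_iy,\qquad A_i=\sigma^{i-1}(A)\cdots A .$$
The $j$th rows of $A_0,\dots,A_r$ are linearly dependent. So each coordinate $z$ of $y$ satisfies a computable equation
$$\sum_{i=0}^r p_i\,\sigma^i(z)/\gamma^{[i]}=0,\tag{5}$$
where the $p_i\in F[t]$ are not all zero and do not depend on $\gamma$.

Let $p_i^+$ be the coefficient in $p_i$ of the highest power of $t$ occurring in any of them. Let $z\neq0$ have leading term $\zeta t^d$. The top coefficient of (5) gives
$$\sum_i p_i^+w^{[i]}=0,\qquad\text{where } w=\frac{\sigma(\zeta)\,a^d}{\zeta\,\gamma}.\tag{6}$$
Let $s$ be the largest index with $p_s^+\ne0$. The vector $v=(w^{[i]})_{i<s}$ satisfies $w\sigma(v)=Mv$ for a known companion matrix $M$ over $F$. So $w$ lies in one of finitely many computable classes.

Multiply $y$ by a suitable element of $F^*$, and by a power of $t$ in the product case. We may then assume that $\gamma$ belongs to a computable finite set. Now $y$ is polynomial in the sum case, and Laurent polynomial in the product case.

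Fix $\gamma$. It remains to bound the exponents of $t$ in each coordinate $z$. Comparing coefficients then gives a system over $F$ with a prescribed cofactor.

*Exponents in a product step.* By (6), $a^d\sim\gamma w$. Since $a$ is not torsion, each class of $w$ allows at most one $d$, and Lemma 5.4 finds it. The lowest exponent is bounded in the same way.

*Exponents in a sum step.* Write $z=t^d\sum_{j\ge0}z_jt^{-j}$ with $z_0\neq0$. Expanding (5) gives
$$\Lambda z_j+\sum_{l<j}\Lambda_{jl}(d)\,z_l=0\qquad(j\ge0).\tag{7}$$
Here $\Lambda=\sum_i(p_i^+/\gamma^{[i]})\sigma^i$ is non-zero and independent of $d$. The $\Lambda_{jl}(d)$ are difference operators over $F$ that depend polynomially on $d$.

Using Lemma 5.3, we successively compute finite-dimensional $C$-spaces $W_j\subseteq F$ that contain $z_j$ for every $d$. Namely, $W_j$ is the preimage under $\Lambda$ of the $C$-span of all coefficients, with respect to $d$, of the elements of $\Lambda_{jl}(d)W_l$ for $l<j$.

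On $W_0\times\dots\times W_N$, the first $N+1$ equations of (7) are ordinary linear equations over $C[d]$. Search for an $N$ at which they force $z_0=0$ over $C(d)$. Only finitely many computable values of $d$ then allow $z_0\ne0$, which gives the bound.

Suppose there is no such $N$, and regard $d$ as a transcendental constant. The solution spaces are finite-dimensional, so their projections stabilize. Hence (7) has a full solution $\hat z=\sum z_jt^{-j}$ in $F(d)((1/t))$ with $z_0\ne0$.

Put $\varepsilon=(1+b/t)^d$. The vector $(\varepsilon^{[i]}\sigma^i\hat z)_i$ solves the companion system of (5) with cofactor $\varepsilon^{-1}$. Substituting $kd$ for $d$ gives a solution with cofactor $\varepsilon^{-k}$ for every $k\geq1$. By Lemma 3.3, $\varepsilon^k=\sigma(h)/h$ for some $k\ge1$ and some $h=h_0t^j(1+h_1/t+\cdots)$. The coefficient of $1/t$ gives
$$(kd-j)\,b=\sigma(h_1)-h_1 .$$
Specializing $d$ to a suitable constant shows that $b\in(\sigma-1)F$. This is impossible in a tower.

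### 5.4 Finite Steps

Let $e=[F':F]$. View $M=F'^r$ as a vector space over $F$, with the semilinear map $\Phi=A^{-1}\sigma$. Since $F'=F\cdot\sigma(F')$, the map $\Phi$ sends $F$-bases to $F$-bases. Solutions span exactly the $\Phi$-stable $F'$-lines.

Such a line $\ell$ gives a stable $F$-line $\bigwedge^e\ell$ in $\bigwedge^eM$. Compute a solution list for the stable lines of $\bigwedge^eM$. Within each of its spaces, it is a constructible condition that a vector be decomposable and represent an $F'$-line. It is also a constructible condition that this line lie outside a given subspace of $M$.

We can therefore choose stable $F'$-lines greedily, until their span contains every stable $F'$-line. By Lemma 3.3, the chosen lines represent all classes of cofactors. For each of their cofactors, Lemma 5.3 applied over $F$ computes the full solution space. This completes the proof of Theorem 5.2. ∎

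## 6 Kleene Closure of Stratified Loops

### 6.1 Embedding the Strata in a Tower

**Lemma 6.1.** *Suppose that every stratum of $f$ is of kind 1, 2 or 3 in Theorem 1.1. One can compute a tower $K$ and an embedding $\mathbb Q(X)\subseteq K$ under which the endomorphism of $K$ restricts to a power of $f$.*

*Proof.* Over $\overline{\mathbb Q}$, triangularize the matrix of each solvable stratum. Each stratum is then hyperbolic, or is a single variable with an affine update. Both properties survive taking powers of $f$. We add the strata in order. A hyperbolic stratum is adjoined directly, and Theorem 4.1 shows that the result is a tower.

Suppose that $\sigma(x)=ax+b$, with $a\ne0$ and $b$ in the current tower $K$. We first obtain an element $s\ne0$ with $\sigma(s)=as$. Lemma 5.4 decides which of two cases applies.

* If $a$ is not torsion, adjoin $s$ by a product step.
* If $a^k=\sigma(u)/u$, let $s$ be a $k$th root of $u$. Its minimal polynomial is $S^e-w$, where $w^{k/e}=u$. The quotient $\sigma(w)/(a^ew)$ is a $k$th root of unity. So $\sigma^k$ extends to $K(s)$ by $s\mapsto a^{[k]}s$. This is a finite step and adds no constant. Replace $\sigma$ by $\sigma^k$, and update $a$ and $b$ accordingly.

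Next, use Lemma 5.3 to decide whether $b/(as)=\sigma(v)-v$ for some $v$ in the tower. If not, adjoin $t$ with $\sigma(t)=t+b/(as)$, and send $x$ to $st$. If so, replace $C$ by $\overline{C(c)}$ for a new constant $c$, and send $x$ to $s(v+c)$. In both cases the image of $x$ satisfies the required recurrence and is transcendental over the earlier variables. ∎

### 6.2 A Final Affine Stratum

The next lemma follows the strategy of Hrushovski [Hru02] and Feng [Fen18]. Polynomials of bounded degree determine the Galois group up to a torus, and multiplicative relations determine the torus.

**Lemma 6.2.** *Let $K$ be a tower and let $A\in GL_n(K)$. Let $Y$ be an $n\times n$ matrix of variables, with $\sigma(Y)=AY$. One can compute a finite extension $K_1/K$, an extension of some power of $\sigma$ to $K_1(Y)$, and the constant field of that power.*

*Proof.* Extend $\sigma$ to an automorphism of $\overline K$. Its constant field is still $C$. Call a non-zero $S\in\overline K[Y]$ *stable* if $\sigma(S)\in\overline K S$, and *special* if it is stable for some power of $\sigma$.

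*Step 1: a degree bound.* We claim that there is a computable $d=d(n)$ with the following property. The periodic elements of $\overline K(Y)$ are generated over $C$ by periodic elements of the form
$$u\prod S_i^{n_i},\qquad u\in\overline K^*,\quad n_i\in\mathbb Z,\quad S_i\text{ special of degree at most }d.\tag{8}$$

We use Picard–Vessiot theory over the algebraically closed field $\overline K$ [vdPS97, Ch. 1]. For some power of $\sigma$, it gives a field $E=\overline K(U)$ with constant field $C$, where $U$ is a fundamental matrix. It also gives a connected group $G\subseteq GL_n(C)$, acting by $U\mapsto Ug$, with $E^G=\overline K$.

Put $W=U^{-1}Y$. The periodic elements of $E(Y)=E(W)$ form the field $C(W)$. Those of $\overline K(Y)$ therefore form $C(W)^G$.

Let $N$ be the subgroup generated by the unipotent elements of $G$. It has no non-trivial character, and $G/N$ is a torus. Moreover, $N$ is a product of at most $2n^2$ one-parameter unipotent groups. It is therefore defined by equations of computably bounded degree.

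Chevalley's construction takes the top exterior power of the space of such equations. It makes $N$ the stabilizer of a vector $v$ in a representation of bounded degree. The coordinates of $W^{-1}v$ separate the $N$-orbits. Clearing powers of $\det W$, we see that $C(W)^N$ is generated by invariant polynomials of degree at most a computable $d$.

Choose these generators to be weight vectors for $G/N$. Their Laurent monomials of weight zero generate $C(W)^G$. Write a weight vector as a polynomial in $Y$ and divide it by one of its non-zero coefficients. The result lies in $\overline K[Y]$ and is special. This proves the claim.

*Step 2: finding the special polynomials.* Let $\mathcal N$ be the $\overline K$-span of the special polynomials of degree at most $d$, and let $r=\dim\overline K[Y]_{\le d}$. Choose $\mu$ so that $\mathcal N$ is spanned by polynomials stable for $\sigma^\mu$, with as few cofactor classes as possible. By Lemma 3.3, $\mathcal N=\bigoplus_i\overline K\otimes_CV_i$, with one solution space $V_i$ for each class. The special lines in $\mathcal N$ are exactly the points of the spaces $\mathbb P(V_i)$.

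Let $K^{\mathrm{inv}}=\bigcup_j\sigma^{-j}(K)$. The group $\operatorname{Gal}(\overline K/K^{\mathrm{inv}})$ is normalized by $\sigma$. It preserves special lines, since a power of $\sigma$ that fixes a line permutes its finitely many conjugates.

Let $\Gamma$ be generated by this Galois group and $\sigma$. It permutes the at most $r$ spaces $\mathbb P(V_i)$. The stabilizer of each acts on it through a subgroup of $PGL(V_i)$. That subgroup is finite, because $\sigma^\mu$ and an open subgroup of the Galois group act trivially.

By Jordan's theorem, it has a diagonalizable subgroup of index at most a computable $J(r)$. Hence $\mathcal N$ is spanned by special lines whose $\Gamma$-orbits have at most $rJ(r)$ elements. The product over such an orbit is a stable polynomial defined over $K^{\mathrm{inv}}$. Applying a power of $\sigma$ moves it into $K[Y]$ and changes it only by a scalar.

Conversely, every factor of a stable polynomial is special. So $\mathcal N$ is spanned by the factors over $\overline K$, of degree at most $d$, of the stable polynomials in $K[Y]$ of degree at most $drJ(r)$. Theorem 5.2 lists these stable polynomials. Having such a factor outside a given subspace is a constructible condition. We can therefore greedily find a basis $S_1,\dots,S_l$ of $\mathcal N$ consisting of such factors.

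Normalize one coefficient of each $S_i$ to $1$, and let $K_1$ be generated over $K$ by all their coefficients. Replace $\sigma$ by a power for which $\sigma(S_i)=c_iS_i$ for all $i$. These equations express the coefficients of $S_i$ and their images under $\sigma$ rationally over $K$ in terms of each other. Thus $K\subseteq K_1$ is a finite step, and $K_1$ is a tower.

*Step 3: the constants.* Lemma 5.4 computes the lattice of all $(n_i)$ with $\prod c_i^{n_i}\sim1$ in $K_1$. Each basis vector gives a constant of the form (8) in $K_1(Y)$. Let $C_1$ be the field that these generate over $C$. We claim that every periodic element is algebraic over $C_1$.

First let $h=u\prod S_i^{n_i}$ be periodic, with the $S_i$ from our basis. The element $\sigma(h)/h$ of $\overline K$ is periodic, hence constant, hence a root of unity. After replacing $h$ by a power, we have $\sigma(u)=cu$ with $c=\prod c_i^{-n_i}$. If $u$ has degree $k$ over $K_1$, then the constant term $b$ of its minimal polynomial satisfies $\sigma(b)=c^kb$. So $(kn_i)$ lies in the lattice, and $h^k\in C_1$.

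Now write an arbitrary special polynomial of degree at most $d$ as $S=\sum f_jS_j$, omitting zero terms. By Lemma 3.3, the ratios of the terms are periodic. They are of the form just treated. So $S$ equals one term $f_jS_j$ times a periodic element algebraic over $C_1$. Substituting in (8) proves the claim.

The periodic elements of $K_1(Y)$ therefore form the algebraic closure of $C_1$ in $K_1(Y)$. This is a computable finite extension of $C_1$, so a computable power of $\sigma$ fixes it. It is the constant field of that power. ∎

### 6.3 From Constants to Summaries

**Lemma 6.3.** *Let $L$ be a field with an endomorphism $\tau$ and constant field $D$. Then $\sum a_i\tau^k(b_i)=0$ for all $k\ge0$ if and only if $\sum a_i\otimes b_i=0$ in $L\otimes_DL$.*

*Proof.* The "if" direction is clear. For the converse, we may take the $b_i$ linearly independent over $D$, and we must show that $a=0$.

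The vectors $\tau^k(b)$ with $k\ge1$ have the same rank as those with $k\ge0$, so they have the same span. The annihilator of this span is therefore $\tau$-stable, and its reduced echelon basis has constant entries. Any such basis vector would be a $D$-linear relation among the $b_i$. Hence the annihilator is zero. ∎

*Proof of Theorem 1.1.* Apply Lemma 6.1 to all strata except a possible final affine one. If there is such a stratum, with update $X_s\mapsto MX_s+h$, put
$$A=\begin{pmatrix}M&h\\0&1\end{pmatrix}.$$
Send its $j$th variable to $Y_{j1}/Y_{n1}$ and apply Lemma 6.2.

In either case we obtain a field $L\supseteq\mathbb Q(X)$, an endomorphism $\tau$ extending some power $f^\mu$, and the constant field $D$ of $\tau$. Group the iteration counts by their residue modulo $\mu$. Lemma 6.3 gives
$$T_f^*=\bigcap_{j<\mu}\ker\Big(\mathbb Q[X,X']\to L\otimes_DL,\quad x\mapsto x\otimes1,\quad x'\mapsto1\otimes f^j(x)\Big).$$

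To compute these kernels, choose generators of $L/D$ that include $X$. Choose a finitely generated field $D_0\subseteq D$ over which their relations are defined, and let $L_0$ be the field they generate over $D_0$. Then $L_0\otimes_{D_0}L_0$ embeds in $L\otimes_DL$. The kernels and their intersection are now obtained by elimination and saturation. ∎

The algorithm uses hyperbolicity only to ensure that the searches for (2) terminate. Its answer is correct whenever it halts. As a result, the required structure need not be visible in the program text.

**Corollary 6.4.** *Suppose that $s\circ f=g\circ s$ for some injective polynomial homomorphism $s$ and some map $g$ as in Theorem 1.1. Then $T_f^*$ can be computed from $f$ alone.*

*Proof.* Since $s$ is injective, $T_f^*$ is the inverse image of $T_g^*$ under $s$, extended to primed variables. Enumerate all injective $s$ and all stratified $g$ with non-zero Jacobian determinant and $s\circ f=g\circ s$. Run the algorithm on all of them in parallel, and use the first answer. ∎

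## 7 Related Work

*Complete invariant generation.* Complete algorithms are known for solvable loops [RK04, Kov08, KZ08], for hypergeometric extensions [HJK18], and for affine programs [HOPW23]. None of these classes admits non-linear feedback. On the other hand, several allow branching, singular updates or fixed initial states, and [CK24] allows equality guards. Theorem 1.1 does not cover those features.

*Unsolvable loops.* Cyphert and Kincaid [CK24] and Amrollahi et al. [ABK+23] look for polynomials of bounded degree that evolve solvably. Section 2 shows that raising the degree bound does not make this approach complete. Bayarmagnai, Mohammadi and Prébet [BMP24] find all invariants up to a given degree for arbitrary polynomial loops. Their method does not determine when the whole ideal has been found.

*Symbolic summation.* Sum and product towers are due to Karr [Kar81] and were extended by Schneider [Sch16]. Abramov, Bronstein, Petkovšek and Schneider [ABPS21] compute rational and hypergeometric solutions over such towers, following Singer's differential algorithm [Sin91]. Theorem 5.2 adds hyperbolic steps at any position. Degree bounds for the one-variable map $x\mapsto x^d$ are known from the theory of Mahler equations [CDDM18]. Chen, Feng, Kauers and Li [CFKL24] pose the summation problem for multivariate difference fields and give a partial method. The use of exterior powers in Section 5.4 goes back to Beke, and Lemma 6.3 is a form of the Casoratian criterion.

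*Algebraic dynamics.* That hyperbolic maps have no conserved rational function follows from the product formula of Dinh and Nguyên [DN11]. Dang [Dan20] proves submultiplicativity of degrees with constants independent of the polarization, which is the principle behind our choice of $H+\theta Z$. Xie [Xie24] uses related inequalities to approximate dynamical degrees. Theorem 4.1 obtains from this approach an explicit bound for every linear system over a hyperbolic extension.
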